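\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib,algorithm}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\EE{\mathbb{E}}\def\PP{\mathbb{P}}\def\RR{\mathbb{R}}
\def\U{\mathbf{U}}\def\V{\mathbf{V}}\def\W{\mathbf{W}}\def\B{\mathbf{B}}
\def\T{\mathbf{T}}\def\M{\mathbf{M}}\def\Pb{\mathbf{P}}\def\Ib{\mathbf{I}}
\def\Ob{\mathbf{O}}\def\Ab{\mathbf{A}}\def\Yb{\mathbf{Y}}
\def\bmu{\boldsymbol{\mu}}\def\bSigma{\boldsymbol{\Sigma}}
\def\calL{\mathcal{L}}\def\calN{\mathcal{N}}\def\calR{\mathcal{R}}
\def\F{\mathsf{F}}\def\ind{\mathbf{1}}\def\wh{\widehat}\def\wt{\widetilde}
\DeclareMathOperator{\tr}{tr}

\title{\bf When Synonyms Replace Anchors: A Sharp Low-Degree Threshold for Joint Alignment and Clustering of Whitened Gaussian Embeddings}
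\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Health systems record one clinical concept under several local codes and embed those codes in unrelated coordinates. Synonyms are easy to find once the latent space is known, and the latent space is easy to estimate once synonyms are known. We determine when both can be learned with neither given, in a Gaussian model of whitened embeddings. Each of $L$ sources has order $p^\alpha$ codes in dimension $p$, a concept has at most $m$ codes per source, and synonyms have correlation $\rho$ inside unknown $r$-dimensional subspaces. The parameters $L$, $m\ge2$, $\alpha>1$ and $\rho\in(0,1)$ are fixed, and each pattern of group sizes occurs a Poisson number of times with mean of order $p^\alpha$. We locate a transition at $\rho^2r^2=c_*(m,\alpha)\,p\log p$, with $c_*$ explicit. Above it, a polynomial-time algorithm recovers all within-source groups without labels, and aligns the sources and recovers every group from $O(\log p)$ anchors. Below it, for uniformly random loadings, polynomials of degree $p^{\Omega(1)}$ have asymptotically trivial risk for both tasks, even with $p^{1-\varepsilon}$ anchors. Exhaustive search succeeds as soon as $r\gg\log p$. The threshold tends to zero as the group size grows, but does not depend on the number of unaligned sources.
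\end{abstract}

\section{Introduction}

\subsection{Background}

Pooling electronic health records requires deciding which local codes mean the same thing. Institutions can usually share only an embedding of each code. The embeddings are high-dimensional, each source has its own coordinates, and clinical meaning occupies a small part of each space. Concepts are nearly as numerous as codes, so a synonym group has few members.

\citet{zhang2026} formulate this task as joint alignment and clustering. Their method, SMILE, couples a multi-source factor model with a spherical mixture, on the grounds that each of the two problems obstructs the other. They prove error bounds under the assumption that the estimator lies in a small neighborhood of the truth, and their experiments reveal the groups of about 70\% of the codes. This leaves open the question raised by the coupling itself. When can an efficient method get started, and how many labels does it need?

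Under the isotropic noise assumed in SMILE, principal components already reveal the latent subspace of each source. This shortcut is lost when a source also carries structured variation of its own, as in the decomposition of \citet{lock2013}, because directions of large variance need not carry meaning. We study the case in which the covariance gives no help at all: every source is whitened. The latent subspace is then distinguished only by the fact that synonyms agree along it.

\subsection{Related Work}

Limits on resolving many small clusters were studied by \citet{johndrow2018}. For one-to-one correspondences with known geometry, recovery thresholds are due to \citet{dai2019} and \citet{kunisky2022}, and \citet{wee2026} show that comparing several aligned views at once lowers the threshold. For two clouds related by an unknown rotation, \citet{niu2026} give a polynomial-time algorithm above a constant correlation. \citet{huang2026} reach every constant correlation in a spherical version and prove a low-degree bound for detection. \citet{wang2026} find information-theoretic thresholds under unknown geometry and also bound low-degree detection, leaving low-degree recovery open in their model. These matching models have one record per object in each source, so they exclude the within-source synonyms that drive our results.

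For Gaussian mixtures with many clusters and isotropic noise, low-degree bounds appear in \citet{even2024} and \citet{carpentier2026}. An unknown covariance is known to create computational barriers with few clusters \citep{diakonikolas2017,davis2021}. There a large enough sample removes the barrier, because the clusters grow. Here the clusters stay bounded, and the barrier persists at every polynomial sample size.

We borrow several ideas. Refitting an alignment on its own proposed matches is the self-learning scheme of \citet{artetxe2017}. The two forms taken by our threshold parallel the sparse detection boundary of \citet{ingster1997} and \citet{donoho2004}, and we use their truncation of the likelihood ratio. Low-degree estimation bounds through cumulants are due to \citet{schramm2022}. \citet{sohn2025} obtain sharp thresholds by expanding in hidden variables, and \citet{fu2026} add conditioning to that method. Our proof also uses the Mayer expansion of statistical mechanics.

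\subsection{Contributions}

We find the threshold, with its constant, for every fixed group size, number of sources and vocabulary exponent $\alpha>1$. To our knowledge, no such threshold was previously known for joint alignment and clustering with groups of bounded size.

Above the threshold, we give a procedure called \textbf{G}roup \textbf{R}ecovery from \textbf{I}nternal \textbf{N}eighbors (GRIN), which needs no initialization. It recovers every group, including in a range where almost every code has a wrong nearest neighbor. Below the threshold, we prove that low-degree polynomials fail. The number of anchors therefore drops from $p^{1+o(1)}$, for low-degree methods below the threshold, to $O(\log p)$ for GRIN above it.

The main difficulty in the lower bound is that rare groups with unusually large inner products dominate the usual second-moment calculation. We split the law of each group into a typical and an exceptional part, and run a cumulant expansion that stops at the exceptional parts. This charges them at the same rate as labeled groups.

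\section{The GRIN Methodology}

\subsection{Generative Model for Latent Geometry}

Code $i$ belongs to a known source $l_i\in[L]$ and an unknown concept $z_i$. Source $l$ has an unknown loading matrix $\W_l\in\RR^{p\times r}$ with orthonormal columns, and $\Pb_l\equiv\W_l\W_l^\top$. We observe the embeddings $\U_i$ in
\begin{equation}\label{eq:model}
\U_i=\W_{l_i}\V_i+\mathbf{E}_i,\qquad \V_i=\sqrt{\rho}\,\bmu_{z_i}+\sqrt{1-\rho}\,\boldsymbol{\xi}_i,
\end{equation}
where $\bmu_k,\boldsymbol{\xi}_i\sim N(0,\Ib_r)$ and $\mathbf{E}_i\sim N(0,\Ib_p-\Pb_{l_i})$ are independent. This is the factor model of SMILE, with Gaussian latent vectors and with source-specific variation that makes $\U_i\sim N(0,\Ib_p)$. For $i\ne j$,
\[
\EE\,\U_i\U_j^\top=\ind(z_i=z_j)\,\B_{l_il_j},\qquad \B_{ll'}\equiv\rho\,\W_l\W_{l'}^\top .
\]
The codes of one concept form a \emph{group}. Its \emph{type} $t\in\{0,\dots,m\}^L\setminus\{0\}$ lists its number of codes in each source, and $|t|\equiv\sum_lt_l$. Types express both partial overlap and many-to-one correspondence. An \emph{anchor} is a group whose membership is revealed. All other codes are \emph{unlabeled} and are listed in random order.

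\subsection{Estimation of a Separating Form}

Let $n=p^\alpha$ be the order of the vocabulary size. For $\T\in\RR^{p\times p}$, put $\lambda(\T)\equiv C_0(\|\T\|_F\sqrt{\log p}+\|\T\|\log p)$, where $\|\cdot\|$ is the operator norm. By the Hanson--Wright inequality \citep{vershynin2018}, we can choose $C_0=C_0(\alpha)$ so that, for fixed $\T$ and $i\neq j$,
\begin{equation}\label{eq:hw}
\PP\big\{|\U_i^\top\T\U_j-\ind(z_i=z_j)\langle\T,\B_{l_il_j}\rangle|>\lambda(\T)\big\}\le n^{-3}.
\end{equation}
Call $\T$ \emph{separating} for sources $(l,l')$ if $\langle\T,\B_{ll'}\rangle>2\lambda(\T)$. Such a matrix classifies all pairs independent of it, although it may be a poor estimate of $\B_{ll'}$. Within one source, we build it from the scores $S_{ij}\equiv\U_i^\top\U_j/\sqrt{p\log p}$ by one of two rules.

The \emph{clique rule} of order $\ell$ joins $i$ and $j$ when $S_{ij}>\sqrt\tau$, where $\tau=2(\ell\alpha-1)/\binom{\ell}{2}$. It scans the $\ell$-cliques of this graph in lexicographic order, keeping each one that is disjoint from those already kept. It returns $\T=\sum\U_i\U_j^\top$, where $(i,j)$ runs over the first two codes of each kept clique.

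The \emph{decoy rule} tolerates a list of proposed pairs that is almost entirely wrong. It draws an independent $\wt\U_i\sim N(0,\Ib_p)$ for each code. With $\psi(u,v)\equiv\ind(u^\top v>2\sqrt{p\log p})\,uv^\top$, it returns
\begin{equation}\label{eq:decoy}
\T=\sum_{i<j}\big\{\psi(\U_i,\U_j)-\psi(\wt\U_i,\U_j)-\psi(\U_i,\wt\U_j)+\psi(\wt\U_i,\wt\U_j)\big\}.
\end{equation}
The decoys cancel the bias caused by selecting large inner products.

For $\ell\ge2$ and $\alpha>1$, define
\begin{equation}\label{eq:cstar}
c_\ell(\alpha)\equiv
\begin{cases}
1,&\ell=2\text{ and }\alpha\ge3/2,\\[2pt]
\dfrac{4\big(\sqrt{\ell\alpha-1}-\sqrt{\alpha-1}\big)^2}{\ell(\ell-1)},&\text{otherwise},
\end{cases}
\qquad c_*(m,\alpha)\equiv\min_{2\le\ell\le m}c_\ell(\alpha).
\end{equation}
We fix a minimizing $\ell$. The \emph{within-source rule} is the decoy rule in the first case of \eqref{eq:cstar} and the clique rule of order $\ell$ in the second.

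\subsection{Algorithm}

A learned $\T$ depends on the codes that it must classify, and we remove this dependence by voting. To \emph{vote} with a rule, draw $\lceil\log^2p\rceil$ independent subsamples, each retaining every unlabeled code with probability $1/(100Lm)$. Compute $\T$ from each, and link $i$ with $j$ if $\U_i^\top\T\U_j>\lambda(\T)$ for a majority. Algorithm~\ref{alg} gives the whole procedure. It takes $\alpha,m,r,\rho$ as known.

\begin{algorithm}[ht]
\caption{The GRIN algorithm}\label{alg}
\textbf{Step 1 (Within-source groups).} In each source, vote with the within-source rule and take connected components.

\textbf{Step 2 (Latent subspaces).} In source $l$, average $(\U_i\U_j^\top+\U_j\U_i^\top)/2$ over one pair from each nonsingleton group. Let $\wh\Pb_l$ project on the top $r$ eigenvectors.

\textbf{Step 3 (Cross-source links).} For $l<l'$, take pairs $(\U_b,\U_b')$ in these two sources from $k=\lceil C_1\log p\rceil$ different anchors, with $C_1$ a large constant. Vote with the rule that runs Steps 1--2 on the subsample and returns $\T=\wh\Pb_l\sum_{b\le k}\U_b\U_b'^\top\wh\Pb_{l'}$.

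\textbf{Step 4 (Loadings).} Estimate each $\B_{ll'}$ by an average over one recovered pair per concept. Let $\wh\W_1,\dots,\wh\W_L$ be the blocks of $\sqrt L$ times the top $r$ eigenvectors of the resulting symmetric block matrix.
\end{algorithm}

\section{Theoretical Properties}

Limits are taken as $p\to\infty$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on all parameters that are held fixed. Proofs are in Supplements~\ref{sec:upper} and~\ref{sec:lower}.

\subsection{Identifiability of the Model}

Replacing every $\W_l$ by $\W_l\Ob$ for one orthogonal $\Ob$, or renaming the concepts, does not change the law of the data. We therefore target the matrices $\B_{ll'}$ and the indicators $\ind(z_i=z_j)$. The matrix $\B_{ll}$ encodes the latent subspace of source $l$, and $\B_{ll'}$ encodes its alignment with source $l'$. The law of a single embedding depends on none of these.

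\subsection{Assumptions}

\begin{Assumption}[Dimensions]\label{as:dim}
The parameters $L\ge1$, $m\ge2$, $\rho\in(0,1)$ and $\alpha>1$ are fixed, $n=p^\alpha$, and $\rho^2r^2/(p\log p)\to c\in[0,\infty)$.
\end{Assumption}

\begin{Assumption}[Groups and anchors]\label{as:groups}
For every type $t$, the numbers of unlabeled groups and of anchors are Poisson with means $K_t\asymp n$ and $a$, respectively. All these numbers are independent.
\end{Assumption}

\begin{Assumption}[Unrelated coordinates]\label{as:haar}
The loadings $\W_l$ are independent and uniformly distributed among matrices with orthonormal columns.
\end{Assumption}

Only the lower bound uses Assumption~\ref{as:haar}. Larger $r$ than Assumption~\ref{as:dim} allows is of little interest, since $\T=\Ib$ is then already separating within each source.

Write $\eta$ for the observed collection of \emph{items}, an item being either an unlabeled code $y_i=(l_i,\U_i)$ or a whole anchor.

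\begin{definition}[Low-degree estimators]\label{def:ld}
A statistic has degree at most $D$ if it is a finite sum of terms $\sum q(v_1,\dots,v_k)$, where the inner sum runs over ordered $k$-tuples of distinct items, $0\le k\le D$, and $q$ is a polynomial of degree at most $D$ in their embeddings. The coefficients of $q$ may depend on their sources and types. A pair predictor $f(y,y';\eta)$ of degree at most $D$ is defined likewise, with $q$ also taking the two query codes $y,y'$ as arguments.
\end{definition}

These are the symmetric polynomials of the low-degree framework \citep{schramm2022}, written for a random number of items. For unlabeled codes put $f_{ij}\equiv f(y_i,y_j;\eta-y_i-y_j)$, and define
\[
\calR(f)\equiv\EE\sum_{i\ne j}\{\ind(z_i=z_j)-f_{ij}\}^2 .
\]
Declaring that there are no synonyms has risk $\calR(0)\asymp n$.

\subsection{Theoretical Guarantees}

\begin{Theorem}[Exact recovery above the threshold]\label{thm:upper}
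Suppose Assumptions~\ref{as:dim}--\ref{as:groups} hold with $c>c_*(m,\alpha)$, and let the loadings be arbitrary. With probability tending to one, Step~1 recovers all within-source groups, using no anchors. If $a\ge C\log p$, then with probability tending to one GRIN recovers the entire partition of the unlabeled codes, and
\[
\min_{\Ob^\top\Ob=\Ib_r}\ \max_l\|\wh\W_l-\W_l\Ob\|=O_P\big(\sqrt{p/n}\big).
\]
The running time is $n^{O(m)}$.
\end{Theorem}

Without a learned form, the nearest neighbor of a typical code is wrong whenever $c<2\alpha$. Indeed, its synonyms have scores $\sqrt c+o_P(1)$, while the largest of its other scores is $\sqrt{2\alpha}+o_P(1)$. Since $c_*<2$, there is always a range in which nearest neighbors almost always fail and GRIN makes no error. Table~\ref{tab} gives some values. The next theorem shows that low-degree methods cannot improve on $c_*$.

\begin{table}[ht]
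\centering
\begin{tabular}{cccccc}
\toprule
$\alpha$&$m=2$&$m=3$&$m=5$&$m=10$&Nearest neighbor\\
\midrule
1.25&1.05&0.89&0.64&0.37&2.5\\
2&1&1&0.80&0.50&4\\
3&1&1&1&0.70&6\\
\bottomrule
\end{tabular}
\caption{The threshold $c_*(m,\alpha)$ and the nearest-neighbor threshold $2\alpha$.}\label{tab}
\end{table}

\begin{Theorem}[Low-degree barrier below the threshold]\label{thm:lower}
Suppose Assumptions~\ref{as:dim}--\ref{as:haar} hold with $c<c_*(m,\alpha)$ and $a\le p^{1-\varepsilon}$ for a fixed $\varepsilon>0$. There is $\delta_0>0$ such that the following hold for large $p$.
\begin{enumerate}
\item[(a)] Every pair predictor $f$ of degree at most $p^{\delta_0}$ satisfies
$\calR(f)\ge\calR(0)-p=(1-o(1))\calR(0)$.
\item[(b)] For all $l,l'$, every matrix $\wh\B$ whose entries have degree at most $p^{\delta_0}$ satisfies
$\EE\|\wh\B-\B_{ll'}\|_F^2\ge(1-o(1))\|\B_{ll'}\|_F^2$.
\end{enumerate}
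\end{Theorem}

The exponent of $a$ is optimal when $r/\log p\to\infty$. If $a/p\to\infty$, Step~2 can be run on the anchors alone, and the resulting $\wh\Pb_l$ is consistent and hence separating. The two theorems also quantify the cost of misalignment.

\begin{Corollary}\label{cor}
Under Assumptions~\ref{as:dim}--\ref{as:groups}, if $\W_1=\dots=\W_L$, all groups are recoverable in polynomial time without anchors once $c>c_*(Lm,\alpha)$, and $c_*(Lm,\alpha)<4\alpha/(Lm)$. Under Assumption~\ref{as:haar}, with $a\le p^{1-\varepsilon}$, the low-degree barrier stays at $c_*(m,\alpha)$ for every fixed $L$.
\end{Corollary}

For the first claim, pool the sources into one, whose groups have size up to $Lm$. The inequality follows from $(\sqrt{\ell\alpha-1}-\sqrt{\alpha-1})^2<(\ell-1)\alpha$. Finally, the barrier does not come from a lack of information.

\begin{Theorem}[Recovery by exhaustive search]\label{thm:it}
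Suppose Assumptions~\ref{as:dim}--\ref{as:groups} hold and $r/\log p\to\infty$. If the within-source rule is replaced by a suitable exhaustive search, the conclusions of Theorem~\ref{thm:upper}, other than the running time, hold for every $c\ge0$.
\end{Theorem}

\section{Conclusion}

In the whitened Gaussian model, redundant codes are a resource for alignment. Above an explicit threshold, unlabeled synonyms reveal the latent space of each source, and logarithmically many anchors finish the task. Below it, low-degree methods need nearly as many anchors as supervised estimation, and further unaligned sources do not move the threshold.

The results assume Gaussian latent vectors, exact whitening, a common correlation and groups of bounded size. The lower bound does not apply when principal components reveal the latent space. It is a theorem about polynomials, and only evidence about general efficient algorithms. We have not tested GRIN on data. Extensions to von Mises--Fisher vectors, growing groups and the relational labels used by SMILE remain open.

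\appendix
\section*{Supplement}

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:it}}\label{sec:upper}

\begin{Lemma}[Voting]\label{lem:vote}
If a rule applied to one subsample returns a separating matrix with probability $1-o(1)$, then with probability $1-o(1)$ the vote links exactly the synonymous pairs of the sources concerned.
\end{Lemma}

\begin{proof}
By Markov's inequality, at least 90\% of the matrices are separating with probability $1-o(1)$. Condition on the partition, which has $O(n)$ codes with probability $1-o(1)$. A subsample misses the groups of both $i$ and $j$ with probability at least $0.98$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every pair is missed in this sense by at least 90\% of the subsamples. For such a subsample $(\U_i,\U_j)$ is independent of $\T$, so \eqref{eq:hw} applies. A union bound over $O(n^2\log^2p)$ cases shows that every pair gets at least 80\% correct votes.
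\end{proof}

A subsample again satisfies Assumption~\ref{as:groups}, so it suffices to analyze each rule on the full data. Fix a source $l$ and write $\B=\B_{ll}$. Condition on its partition, which we may assume has $\asymp n$ groups of each size $1,\dots,m$.

\begin{Lemma}\label{lem:md}
Fix $\tau>0$ and $\ell$ codes of this source, among which $w$ pairs are synonymous. The probability that all their scores exceed $\sqrt\tau$ is
\[
p^{-w(\sqrt\tau-\sqrt c)_+^2/2-\{\binom\ell2-w\}\tau/2+o(1)}.
\]
\end{Lemma}

\begin{proof}
Let $v\in\{0,1\}^{\binom\ell2}$ indicate the synonymous pairs. In a basis adapted to $\Pb_l$, the vector $(\U_i^\top\U_j)_{i<j}$ is a sum of $p$ independent sub-exponential vectors. Of these, $p-r$ have mean zero and identity covariance, and $r=o(p)$ have mean $\rho v$. A Taylor expansion gives, for each fixed $\zeta$,
\[
(\log p)^{-1}\log\EE\exp\{(\log p)\langle\zeta,S\rangle\}\to\sqrt c\,\langle\zeta,v\rangle+\|\zeta\|_2^2/2 .
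\]
By the G\"artner--Ellis theorem, $S$ satisfies a large deviation principle with speed $\log p$ and rate $\|\cdot-\sqrt c\,v\|_2^2/2$. The rate has the same infimum over the open and the closed orthant, and this infimum gives the stated exponent.
\end{proof}

We also need moments of $\Yb=\ind_{\mathcal E}\U_i\U_j^\top$, where $i\ne j$ and $\mathcal E$ is any event, of probability $\pi$. Fix $\M$ with $\|\M\|_F=1$. Outside an event of probability $\exp\{-\Omega(\log^2p)\}$, both squared norms are at most $2p$ and $\U_i^\top\M\U_j$ is within $\log^2p$ of its mean. Since $\|\B\|_F^2=\rho^2r\gtrsim\sqrt p$ when $c>0$, it follows that
\begin{equation}\label{eq:mom}
\begin{gathered}
\EE\langle\Yb,\B\rangle=\pi\rho^2r\{\ind(z_i=z_j)+o(1)\},\qquad \EE\langle\Yb,\B\rangle^2\lesssim\pi r^2,\\
\|\EE\Yb\|_F\lesssim\pi\sqrt r,\qquad\EE\|\Yb\|_F^2\lesssim\pi p^2,
\end{gathered}
\end{equation}
up to additive errors smaller than any power of $p$. A pair containing a decoy behaves as a nonsynonymous pair.

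\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Here $\delta$ denotes a positive constant that may change from line to line.

\emph{Clique rule.} Put $\gamma=\alpha-\binom\ell2(\sqrt\tau-\sqrt c)_+^2/2$ and $J=\{\tau-(\sqrt\tau-\sqrt c)_+^2\}/2>0$. The condition $c>c_\ell$ gives $\gamma>1$, and the choice of $\tau$ gives $\gamma+(\ell-1)\alpha-\binom\ell2J=1$. A set of $\ell$ codes that meets $q\ge2$ groups, in $\ell_1,\dots,\ell_q$ codes, has $\frac12\sum_k\ell_k(\ell-\ell_k)\ge\ell(q-1)/2$ nonsynonymous pairs. There are $O(n^q)$ such sets. By Lemma~\ref{lem:md}, the expected number of cliques among them is at most $p^{\gamma_q+o(1)}$, where
\[
\gamma_q=\gamma+(q-1)(\alpha-\ell J/2)=\gamma-\tfrac{q-1}{\ell-1}(\gamma-1)<\gamma .
\]
So the number $N'$ of cliques that meet several groups is $O_P(p^{\gamma-\delta})$.

Let $\T_0$ be the output when these cliques are deleted before the scan. It is a sum over groups of independent terms, each a bounded sum of matrices covered by \eqref{eq:mom}. A group contributes exactly when it contains a clique, so the expected number of kept cliques is $N=p^{\gamma+o(1)}$. Chebyshev's inequality gives
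\[
\langle\T_0,\B\rangle=(1+o_P(1))N\rho^2r,\qquad\|\T_0\|_F=O_P(N\sqrt r+p\sqrt N).
\]
The two scans agree on every group that meets no deleted clique. Hence $\T-\T_0$ is a difference of two sums, each over $O(N')$ disjoint pairs. With probability $1-o(1)$, all $i\neq j$ satisfy $\|\U_i\|_2^2\le2p$, $|\U_i^\top\U_j|\lesssim\sqrt{p\log p}\asymp r$ and $|\U_i^\top\B\U_j|\lesssim r$. Expanding the squared norm of each sum, we obtain
\[
|\langle\T-\T_0,\B\rangle|\lesssim N'r,\qquad\|\T-\T_0\|_F\lesssim p\sqrt{N'}+N'r .
\]
Since $N\ge p^{1+\delta}$, we conclude that
\begin{equation}\label{eq:sep}
\langle\T,\B\rangle=(1+o_P(1))N\rho^2r,\qquad\|\T\|_F=O_P(p^{-\delta}Nr).
\end{equation}
Thus $\T$ is separating with probability $1-o(1)$.

\emph{Decoy rule.} Now $\alpha\ge3/2$ and $c>1$. The expected number of synonymous pairs with $S_{ij}>2$ is $N=p^{\gamma+o(1)}$, where $\gamma=\alpha-(2-\sqrt c)_+^2/2>\alpha-1/2\ge1$. Any other pair passes with probability $p^{-2+o(1)}=o(N/n)$.

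Exchanging $\U_i$ with $\wt\U_i$ reverses the sign of the $(i,j)$ summand in \eqref{eq:decoy}, and likewise for $j$. So a summand with $z_i\neq z_j$ has mean zero, and two such summands are uncorrelated unless they involve the same two groups. Summands with $z_i=z_j$ are independent across groups. With $N''=N+n^2p^{-2+o(1)}$, the bounds \eqref{eq:mom} give
\[
\langle\T,\B\rangle=(1+o(1))N\rho^2r+O_P(r\sqrt{N''}),\qquad\|\T\|_F=O_P(N\sqrt r+p\sqrt{N''}).
\]
The inequalities $\gamma>1$ and $2\gamma-1>2\alpha-2$ give $N''\le N^2p^{-1-\delta}$, so \eqref{eq:sep} holds again. Lemma~\ref{lem:vote} now proves the claim about Step~1.

\emph{Steps 2--4.} When Step~1 is exact, the average in Step~2 equals an average over $\asymp n$ independent synonymous pairs. Its error in operator norm is $O_P(\sqrt{p/n})$, by the standard bound for Gaussian sample covariances \citep{vershynin2018}. The Davis--Kahan theorem gives $\|\wh\Pb_l-\Pb_l\|=o_P(1)$.

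If $a\ge2C_1\log p$, the anchors required in Step~3 exist with probability $1-o(1)$. Given the estimated projections, the vectors $\wh\Pb_l\U_b$ are $k=o(r)$ independent standard Gaussian vectors in dimension $r$, as are the $\wh\Pb_{l'}\U_b'$. So $\|\T\|\le2r$ and $\|\T\|_F\le2r\sqrt k$ with probability $1-o(1)$. Moreover, $\langle\T,\B_{ll'}\rangle$ has conditional variance $O(kr)$ and conditional mean
\[
k\|\wh\Pb_l\B_{ll'}\wh\Pb_{l'}\|_F^2=(1-o_P(1))k\rho^2r .
\]
For large $C_1$ the matrix $\T$ is therefore separating, and Lemma~\ref{lem:vote} gives exact recovery. In Step~4, the block matrix $(\B_{ll'})$ has rank $r$ and nonzero eigenvalue $\rho L$. The same covariance bound and the Davis--Kahan theorem give the stated rate. Listing cliques takes time $n^{O(m)}$, and all other operations are polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:it}]
Let $N=\lceil p\log^2p\rceil$. Maximize $\sum_{(i,j)\in\mathcal M}\U_i^\top\Pb\U_j$ over projections $\Pb$ of rank $r$ and sets $\mathcal M$ of $N$ disjoint pairs in source $l$. Return the maximizing projection as $\T$.

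For fixed $(\Pb,\mathcal M)$, the objective has mean at most $N\rho\tr(\Pb\Pb_l)$. The mean equals $N\rho r$ when $\Pb=\Pb_l$ and all pairs are synonymous, and such a set exists since $N=o(n)$. The joint covariance of the codes has norm at most $m$. By the Hanson--Wright inequality, a deviation of $\epsilon Nr$ has probability $\exp\{-\Omega(\epsilon^2Nr)\}$ for fixed $\epsilon\in(0,1)$.

There are $\exp\{O(N\log p)\}$ sets $\mathcal M$, and the projections have a $p^{-2}$-net of size $\exp\{O(pr\log p)\}$. Both exponents are $o(Nr)$, so the deviation is uniformly $o_P(Nr)$. Hence $\langle\T,\B\rangle=(1-o_P(1))\rho r$, whereas $\lambda(\T)=o(r)$. Lemma~\ref{lem:vote} applies, and the analysis of Steps~2--4 used only $r/\log p\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Put $D=\lceil p^{\delta_0}\rceil+2$, where $\delta_0\le1/5$ is chosen at the end. Constants $C$ do not depend on $\delta_0$. We write $\EE_W$ for expectation given the loadings. All power series are formal.

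\subsection{Splitting the Law of a Group}

Given the loadings, the stacked embeddings $\U$ of a group of type $t$ have law $N(0,\bSigma_t)$. Here $\bSigma_t\succeq(1-\rho)\Ib$, and $\bSigma_t-\Ib$ has rank at most $|t|r$. Attach a variable $s_i\in\RR^p$ to each code. Then
\[
\EE_We^{s^\top\U-s^\top s/2}=e^{Q_t(s)},\qquad Q_t\equiv\sum_{i<j}s_i^\top\B_{l_il_j}s_j=x_tA_t+\Xi_t .
\]
In the last expression, $\Xi_t$ is $Q_t$ with each $\B_{ll'}$ replaced by $\B^\circ_{ll'}\equiv\B_{ll'}-\ind(l=l')(\rho r/p)\Ib$, which has mean zero, and
\[
w_t\equiv\sum_l\binom{t_l}2,\qquad x_t\equiv\rho r\sqrt{w_t/p},\qquad A_t\equiv(w_tp)^{-1/2}\sum_{i<j:\,l_i=l_j}s_i^\top s_j .
\]
We set $A_t=0$ if $w_t=0$.

We use a tuple of codes in one of two ways. An \emph{intact} tuple is one group, with covariance $\bSigma_t$. A \emph{dissolved} tuple consists of singleton groups, with covariance $\Ib$ and $Q=0$. Let $\varphi$ be a real polynomial in the variables of several independent tuples, with joint covariance $\bSigma$. Write $\|\varphi\|_q$ for the $L^q$ norm of $\varphi(\bSigma^{-1/2}\zeta)$, where $\zeta$ is a standard complex Gaussian vector. We use three facts.
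\begin{itemize}
\item[(F1)] There is a polynomial $\phi$ with $\EE_W\{\phi(\U)e^{s^\top\U-s^\top s/2}\}=\varphi(s)e^{\sum Q}$ and $\EE_W\phi^2=\|\varphi\|_2^2$.
\item[(F2)] If $\varphi$ has degree at most $d$ and $q\ge2$, then $\|\varphi\|_q\le(q-1)^{d/2}\|\varphi\|_2$.
\item[(F3)] A tensor $\mathsf K$ of order $d$ satisfies $\|\langle\mathsf K,s^{\otimes d}\rangle\|_2\le\sqrt{d!}\,(1-\rho)^{-d/2}\|\mathsf K\|_F$.
\end{itemize}
For (F1), apply $\varphi(-\partial)$ to the density of $N(0,\bSigma)$ and divide by that density. After the change of variables $\U\mapsto\bSigma^{-1/2}\U$, this sends $\zeta^\beta$ to the monic Hermite polynomial of index $\beta$. Both families are orthogonal, with squared norms $\beta!$. This orthogonality also gives (F3). Fact (F2) is Gaussian hypercontractivity \citep{janson1997}.

\begin{Lemma}[Splitting]\label{lem:split}
There is $\delta\in(0,\varepsilon)$, not depending on $\delta_0$, with the following property. For each type with $|t|\ge2$, there are power series $\chi_t^\pm(s)$, not depending on the loadings, such that
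\[
e^{Q_t}=\chi_t^-e^{\Xi_t}+\chi_t^+e^{Q_t}.
\]
Truncated to degree $D$, they satisfy $n^{2-|t|}\|\chi_t^-\|_2^2\lesssim p^{1-\delta}$ on a dissolved tuple and $n\|\chi_t^+\|_2^2\lesssim p^{1-\delta}$ on an intact tuple.
\end{Lemma}

\begin{proof}
If $w_t=0$, take $\chi_t^-=1$ and $\chi_t^+=0$. Otherwise let $\Phi$ be the standard normal distribution function, put $\theta=\{2(\alpha-1+\delta)\log p\}^{1/2}$, and take
\[
\chi_t^-=e^{x_tA_t}\Phi(\theta-A_t),\qquad\chi_t^+=1-\Phi(\theta-A_t).
\]
The identity is immediate.

\emph{Norms.} On either kind of tuple, $A_t=\zeta^\top\Ab\zeta/2$ for a real symmetric $\Ab$. Put $\sigma=\|\Ab\|^2$ and $v=\|\Ab\|_F^2/2$. Then $\sigma=O(1/p)$. Also $v=1$ in the dissolved case, and $v=1+O(\sqrt{r/p})$ in the intact case, since the two matrices differ by rank $O(r)$. Diagonalizing $\Ab$ gives
\[
\sum_dy^d\|A_t^d\|_2^2/d!^2=\det(\Ib-y\Ab^2)^{-1/2}.
\]
As $\tr\Ab^{2k}\le2v\sigma^{k-1}$, this series is dominated coefficientwise by $(1-y\sigma)^{-v/\sigma}$. So $\|A_t^d\|_2^2\le d!(v+d\sigma)^d\le2\,d!$ for $d\le D$. Different powers of $A_t$ are orthogonal.

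Let $\xi\sim N(0,1)$. If $\EE G(\xi+y)=\sum_db_dy^d$, the Hermite expansion of $G$ gives $\sum_dd!\,b_d^2=\EE G(\xi)^2$. Our two series arise, with $y=A_t$, from $G(\xi)=\ind(\xi>\theta)$ and $G(\xi)=e^{x_t\xi-x_t^2/2}\ind(\xi\le x_t+\theta)$. Hence the truncated series satisfy
\begin{equation}\label{eq:chi}
\|\chi_t^+\|_2^2\le2e^{-\theta^2/2}=2p^{1-\delta}/n,\qquad\|\chi_t^-\|_2^2\le2e^{x_t^2}\Phi(\theta-x_t)\le2e^{x_t^2-(x_t-\theta)_+^2/2}.
\end{equation}

\emph{Exponents.} Let $b=\sqrt{2(\alpha-1)}$ and $\Psi(u)=u-(\sqrt u-b)_+^2/2$. By \eqref{eq:chi} and continuity in $\delta$, it suffices to prove
\begin{equation}\label{eq:psi}
\Psi(w_tc)<1+(|t|-2)\alpha .
\end{equation}
First let $t$ have $\ell$ codes, all in one source, and put $u=\binom\ell2c$.

If $u>b^2$, then $\Psi(u)=(\sqrt u+b)^2/2-b^2$, and \eqref{eq:psi} says that $c$ is below the second expression in \eqref{eq:cstar}. This holds by hypothesis. The case $\ell=2$, $\alpha\ge3/2$ cannot arise here, because it has $u=c<1\le b^2$.

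If $u\le b^2$, then $\Psi(u)=u\le2\alpha-2$. This proves \eqref{eq:psi} unless $\ell=2$ and $\alpha\ge3/2$, or $\ell=3$ and $\alpha\ge3$. In both cases $c<1$, so $u<\binom\ell2\le1+(\ell-2)\alpha$.

For general $t$, note that $\Psi$ is concave with $\Psi(0)=0$, hence subadditive. Therefore
\[
\Psi(w_tc)<\sum_{l:\,t_l\ge2}\{1+(t_l-2)\alpha\}\le1+(|t|-2)\alpha .\qedhere
\]
\end{proof}

\subsection{Cumulants of the Loadings}

The order of magnitude of Haar cumulants is known from Weingarten calculus \citep{collins2006}. We need bounds for growing order, and derive them directly.

\begin{Lemma}\label{lem:cum}
For $2\le b\le p/4$, the cumulant tensor $\mathsf K_b$ of order $b$ of the block matrix $(\B_{ll'})$ satisfies $\|\mathsf K_b\|_F\le b^{Cb}\,r\,p^{-b/2}$.
\end{Lemma}

\begin{proof}
Let $\Ob$ be a Haar orthogonal $p\times p$ matrix. Differentiate $\EE\,O_{yj}e^{\langle\Ob,\M\rangle}$ along left rotations in the $(i,y)$ plane and sum over $y$. By invariance,
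\[
(p-1)\EE\{\Ob e^{\langle\Ob,\M\rangle}\}=\EE\{(\M-\Ob\M^\top\Ob)e^{\langle\Ob,\M\rangle}\}.
\]
Let $\kappa_S$ be the joint cumulant of $(O_{i_qj_q})_{q\in S}$, as a function of the indices, and let $\mathsf X_q$ exchange $j_1$ and $j_q$. Odd cumulants vanish, and $\kappa_{[2]}=\ind(i_1=i_2,\,j_1=j_2)/p$. Divide the last display by $\EE e^{\langle\Ob,\M\rangle}$ and differentiate $d-1$ times at $\M=0$. For $d\ge4$ this gives
\[
\Big(p-1+\sum_{q=2}^d\mathsf X_q\Big)\kappa_{[d]}=-\sum_{q=2}^d\mathsf X_q\sum_{S:\,1\in S,\ q\notin S}\kappa_S\,\kappa_{[d]\setminus S}.
\]
For a pairing $\pi$, let $\Delta_\pi$ indicate that paired indices agree. When $d\le p/2$, the operator on the left is inverted by a Neumann series of total absolute weight at most $1/(p-d)\le2/p$. By induction, $\kappa_{[d]}$ is a linear combination of the functions $\Delta_\pi(i)\Delta_\sigma(j)$. Write the sum of its absolute coefficients as $\nu_d(d-1)!(2/p)^{d-1}$. There are $\binom{d-2}{k-1}$ sets $S$ of size $k$, so $\nu_2=1/2$ and $\nu_d\le\sum_k\nu_k\nu_{d-k}$, the sum being over even $k$ from $2$ to $d-2$. Comparison with the Catalan recursion gives $\nu_d\le2^{d-1}$. The coefficients thus have absolute sum at most $(d-1)!(4/p)^{d-1}$.

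An entry of $\B_{ll'}$ is $\rho\sum_{j\le r}(\W_l)_{ij}(\W_{l'})_{i'j}$. Take $b$ entries, fix the sources of their $2b$ factors, and let $\pi_0$ pair the two factors of each entry. By the formula of \citet{leonov1959}, a joint cumulant of products is the sum, over partitions $\mathcal P$ of the factors such that $\mathcal P\vee\pi_0$ has one block, of the products of the cumulants of the blocks of $\mathcal P$. Blocks that mix sources contribute zero. So each $\mathcal P$ gives a combination of functions $\Delta_\pi(i)\Delta_\sigma(j)$, with $\pi$ and $\sigma$ refining $\mathcal P$, of total absolute weight at most $b^{Cb}p^{|\mathcal P|-2b}$.

The partition $\mathcal P$ arises from $\sigma$ by $b-|\mathcal P|$ merges, so $|\sigma\vee\pi_0|\le1+b-|\mathcal P|$. Summing over the column indices therefore gives $r^{|\sigma\vee\pi_0|}\le rp^{b-|\mathcal P|}$. Finally $\|\Delta_\pi\|_F=p^{b/2}$, and there are at most $b^{Cb}$ choices of sources and partitions.
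\end{proof}

\subsection{A Variance Inequality}

Let $H_\beta$ be the orthonormal Hermite polynomials. For a code $y=(l,\U)$, put $h(y)=\sum_\beta h_{l,\beta}H_\beta(\U)$, where the $h_{l,\beta}$ are formal variables and $\beta=0$ is included. Define $h'$ and $h''$ for the two query codes, and $g$ for a whole anchor, in the same way with new variables. Set
\[
\mathcal G(\eta)\equiv\prod_{\text{unlabeled }y}\{1+h(y)\}\prod_{\text{anchors }Y}\{1+g(Y)\},\qquad Z_W\equiv\EE_W\mathcal G .
\]
The coefficients of $h'(y)h''(y')\mathcal G(\eta)$ are constant multiples of the sums in Definition~\ref{def:ld} with Hermite products as kernels. So a predictor of degree at most $D$ can be written as
\[
f(y,y';\eta)=\F\{h'(y)h''(y')\mathcal G(\eta)\}
\]
for a linear functional $\F$. This functional vanishes on monomials with more than $D$ factors from $h$ and $g$, and on monomials whose Hermite indices have total degree above $D$.

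Let $\calL$ be the linear map that replaces $s_i^\beta$ by $\sqrt{\beta!}\,h_{l_i,\beta}$ for each unlabeled code under consideration, including when $\beta=0$. It acts likewise with $h'$, $h''$ and $g$ on query codes and anchors. Thus $\calL$ sends $e^{s_i^\top\U_i-s_i^\top s_i/2}$ to $h(y_i)$. Writing $\calL_t$ and $\calL_t^{\rm an}$ for its action on an unlabeled tuple and an anchor of type $t$, the Poisson generating function gives
\begin{equation}\label{eq:Z}
Z_W=\exp\Big\{\sum_t\bar K_t\calL_t(e^{Q_t})+a\sum_t\calL_t^{\rm an}(e^{Q_t})\Big\}.
\end{equation}
Here $\bar K_t=\sum_{t'\ge t}K_{t'}\prod_l\binom{t'_l}{t_l}\asymp n$ is the mean number of subsets of type $t$ of unlabeled groups.

Fix the sources of the query codes. Let $\|f\|_W^2=\EE_Wf(y,y';\eta)^2$, where $y$ and $y'$ are independent singleton codes from these sources, and let $\|f\|^2=\EE\|f\|_W^2$.

\begin{Lemma}\label{lem:var}
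Let $\varphi$ be a polynomial in the variables of two singleton query codes, $k_1$ unlabeled groups and $k_2$ anchors. With $\sum Q$ running over these groups and anchors,
\[
\big|\F\{Z_W\calL(\varphi e^{\sum Q})\}\big|\le(CD/n)^{k_1/2}(D/a)^{k_2/2}\|\varphi\|_2\|f\|_W .
\]
\end{Lemma}

\begin{proof}
The left side vanishes unless $k=k_1+k_2\le D$. Given the loadings, the groups form a Poisson process, whose intensity we call $\nu$. Let $\mathsf D_Yf=f(\eta+Y)-f(\eta)$ be the effect of adding a group $Y$. The Fock space identity \citep[Theorem~1.1]{last2011} states that
\[
\EE_Wf^2=\sum_{k\ge0}\frac1{k!}\int(\EE_W\mathsf D_{Y_1}\cdots\mathsf D_{Y_k}f)^2\,d\nu^k .
\]
We apply it for fixed query codes, keep one term and one choice of types, and integrate over the query codes.

Put $\nabla_Y=\mathsf D_Y$ for an anchor. For an unlabeled group put
\[
\nabla_Y=\prod_{y\in Y}\mathsf D_{\{y\}}=\sum_{\emptyset\ne Y'\subseteq Y}(-1)^{|Y|-|Y'|}\mathsf D_{Y'} .
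\]
Each $Y'$ has the law of a group of its own type, and every type has intensity $\asymp n$. Therefore $\EE_W\nabla_{Y_1}\cdots\nabla_{Y_k}f$, as a function of the query codes and of independent groups $Y_1,\dots,Y_k$, has $L^2$ norm at most $\sqrt{k!}\,(C/n)^{k_1/2}a^{-k_2/2}\|f\|_W$.

The operator $\nabla_Y$ multiplies $\mathcal G$ by $\prod_{y\in Y}h(y)$ or by $g(Y)$. So the inner product of this function with the polynomial $\phi$ of (F1) is $\F\{Z_W\calL(\varphi e^{\sum Q})\}$. The Cauchy--Schwarz inequality and $k!\le D^k$ finish the proof.
\end{proof}

\subsection{The Stopped Expansion}

A \emph{root} is a tuple of $\ell\ge2$ codes, of an admissible type, whose first two are the query codes and whose others are unlabeled. We denote its quantities by $Q_0$, $\Xi_0$ and $\calL_0$.

\begin{Lemma}\label{lem:core}
If $\delta_0$ is small enough, every polynomial $\chi_0$ of degree at most $D$ on a dissolved root, not depending on the loadings, satisfies
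\[
\big|\EE\,\F\{Z_W\calL_0(\chi_0e^{\Xi_0})\}\big|\lesssim(D/n)^{(\ell-2)/2}\|\chi_0\|_2\|f\| .
\]
\end{Lemma}

\begin{proof}
By \eqref{eq:Z} and Lemma~\ref{lem:split}, $Z_W=Z_*\exp(G^-+G^+)$. The factor $Z_*$ comes from the unlabeled terms with $|t|=1$ and does not depend on the loadings, while
\[
G^-=\sum_{|t|\ge2}\bar K_t\calL_t(\chi_t^-e^{\Xi_t}),\qquad
G^+=\sum_{|t|\ge2}\bar K_t\calL_t(\chi_t^+e^{Q_t})+a\sum_t\calL_t^{\rm an}(e^{Q_t}).
\]
Call each summand a \emph{kind}. There are boundedly many kinds. Each has a weight, $\bar K_t$ or $a$, and a factor $\chi$, equal to $1$ for anchors. We may write $G^\pm=\mathcal M^\pm(e^{\Xi})$, where the linear maps $\mathcal M^\pm$ sum over kinds and do not depend on the loadings. The map $\mathcal M^+$ includes multiplication by $e^{x_tA_t}$.

\emph{Step 1: an exact identity.} Consider the root $0$, a set $I$ of vertices with kinds from $G^-$, and a set $J$ of vertices with kinds from $G^+$. Each vertex has its own variables. For a set $V$ of vertices, put $\Xi_V=\sum_{q\in V}\Xi_q$. Expand $\log\EE e^{\Xi_V}=\sum_{\emptyset\ne X\subseteq V}\Lambda_X$, where $\Lambda_X$ collects the monomials that involve exactly the vertices of $X$. The series $\Lambda_X$ does not depend on $V$, and
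\[
\EE e^{\Xi_V}=\sum_{\Gamma}\prod_{X\in\Gamma}(e^{\Lambda_X}-1),
\]
where $\Gamma$ runs over all hypergraphs on $V$.

Explore a hypergraph on $\{0\}\cup I\cup J$ from the root, continuing through vertices of $I$ and stopping at vertices of $J$. Let $I'\subseteq I$ and $J'\subseteq J$ be the sets reached. The explored hyperedges are those meeting $\{0\}\cup I'$. The remaining ones form an arbitrary hypergraph on $(I\setminus I')\cup J$. Hence
\[
\EE e^{\Xi_0+\Xi_I+\Xi_J}=\sum_{I'\subseteq I,\ J'\subseteq J}u_{I',J'}\,\EE e^{\Xi_{I\setminus I'}+\Xi_J},
\]
where $u_{I',J'}$ sums $\prod_X(e^{\Lambda_X}-1)$ over the possible explored hypergraphs. All of these are connected on $\{0\}\cup I'\cup J'$.

Apply $\calL_0(\chi_0\,\cdot)$ at the root, $\mathcal M^-$ at each vertex of $I$, and $\mathcal M^+$ at each vertex of $J$. Multiply by $Z_*/(|I|!\,|J|!)$ and sum over the two sizes. Each vertex supplies at least one factor from $h$ or $g$, so every coefficient is a finite sum. The unreached vertices add up to $\exp(G^-+G^+)$, and we obtain
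\begin{equation}\label{eq:stop}
\EE\{Z_W\calL_0(\chi_0e^{\Xi_0})\}=\sum_{j,j'\ge0}\frac1{j!\,j'!}\sum_{\text{kinds}}\Big(\prod\text{weights}\Big)\,\EE\Big\{Z_W\calL\Big(u_{I',J'}\prod_q\chi_q\prod_{q\in J'}e^{Q_q}\Big)\Big\}.
\end{equation}
Here $|I'|=j$, $|J'|=j'$, and $\prod_q\chi_q$ includes the root.

After applying $\F$, only terms with $j+j'\le D$ remain, and we may truncate $u=u_{I',J'}$ and each $\chi_q$ to degree $D$. Each term then has the form of Lemma~\ref{lem:var}, with the root and $I'$ dissolved and $J'$ intact.

\emph{Step 2: the size of $u$.} Let $\Lambda_{X,b}$ be the part of $\Lambda_X$ that comes from cumulants of order $b$. It is homogeneous of degree $2b$ and vanishes unless $b\ge\max(2,|X|)$. Put $q_*=D(2D+2)$ and $\omega_X=\sum_{b\le D}\|\Lambda_{X,b}\|_{q_*}$.

Over all $X$, the parts of order $b$ consist of at most $(CD)^b$ contractions of blocks of $\mathsf K_b$ with $2b$ of the variables $s_i$. By (F2), (F3), Lemma~\ref{lem:cum} and $r\le D\sqrt p$, for any $R\ge1$,
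\[
\sum_XR^{|X|-1}\omega_X\le\sum_{b=2}^DR^{b-1}D^{C_2b}p^{-(b-1)/2}
\]
with a constant $C_2$. We take $R=\sqrt p\,D^{-2C_2-1}$. Then $R\ge1$ for small $\delta_0$, and the right side is at most $1$.

The truncated $u$ is a sum of products of at most $D$ of the $\Lambda_{X,b}$. A connected hypergraph on $1+j+j'$ vertices has $\sum_X(|X|-1)\ge j+j'$. H\"older's inequality, together with $1+y(e^\omega-1)\le e^{y\omega}$ for $y\ge1$, gives
\[
\|u\|_{2D+2}\le\sum_{\Gamma\text{ connected}}\ \prod_{X\in\Gamma}(e^{\omega_X}-1)\le R^{-j-j'}\prod_X\{1+R^{|X|-1}(e^{\omega_X}-1)\}\le e\,R^{-j-j'} .
\]

\emph{Step 3: summation.} The factors $\chi_q$ depend on independent variables, and $\|\chi_q\|_{2+2/D}\le e\|\chi_q\|_2$ by (F2). H\"older's inequality therefore gives
\[
\Big\|u\prod_q\chi_q\Big\|_2\le e\,R^{-j-j'}\prod_q\big(e\|\chi_q\|_2\big).
\]
Insert this in Lemma~\ref{lem:var}. The root contributes $O\{(D/n)^{(\ell-2)/2}\|\chi_0\|_2\}$. Apart from the factor $e/R$, a dissolved vertex, an intact unlabeled vertex and an anchor contribute, respectively,
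\[
\bar K_t(CD/n)^{|t|/2}\|\chi_t^-\|_2,\qquad\bar K_t(CD/n)^{1/2}\|\chi_t^+\|_2,\qquad(Da)^{1/2}.
\]
By Lemma~\ref{lem:split} and $a\le p^{1-\varepsilon}$, each is at most $D^Cp^{(1-\delta)/2}$. So the sum over $j$, $j'$ and kinds in \eqref{eq:stop} contributes a factor of at most $\exp(D^{C}p^{-\delta/2})$, which is bounded for small $\delta_0$. These bounds are uniform in the loadings, and $\EE\|f\|_W\le\|f\|$.
\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $\calN^2=\EE\sum_{i\ne j}f_{ij}^2$. The Mecke formula for Poisson processes gives
\begin{equation}\label{eq:mecke}
\EE\sum_{i\ne j:\,z_i=z_j}f_{ij}=\sum_tK_t\sum_{i\ne j\le|t|}\EE f\big(y_i,y_j;\eta+Y\setminus\{y_i,y_j\}\big),
\end{equation}
where $Y=(y_1,\dots,y_{|t|})$ is an added group of type $t$, independent of $\eta$ given the loadings. The same formula for $f^2$ shows that each random variable on the right has second moment $O(\calN^2/n)$. Applied to pairs of singleton groups, it gives $\|f\|^2\lesssim\calN^2/n^2$.

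Add the remaining codes of $Y$ by means of the operator $\prod_y(1+\mathsf D_{\{y\}})$, and expand the product. Then \eqref{eq:mecke} becomes a bounded sum, with weights $O(n)$, of terms
\[
\Theta=\EE\,\mathsf D_{\{y_3\}}\cdots\mathsf D_{\{y_\ell\}}f(y_1,y_2;\eta)=\EE\,\F\{Z_W\calL_0(e^{Q_0})\},
\]
where $(y_1,\dots,y_\ell)$ has the law of a group. Split $e^{Q_0}$ by Lemma~\ref{lem:split}, truncate $\chi^\pm$ to degree $D$, and write $\Theta=\Theta^-+\Theta^+$ accordingly. Lemma~\ref{lem:core} gives
\[
|\Theta^-|\le D^Cp^{(1-\delta)/2}\calN/n .
\]
By (F1) for the intact root, $\Theta^+=\EE\{\phi\,\mathsf D_{\{y_3\}}\cdots\mathsf D_{\{y_\ell\}}f\}$ with $\EE_W\phi^2\lesssim p^{1-\delta}/n$. The iterated difference is a bounded signed sum of variables of the form in \eqref{eq:mecke}, so its second moment is $O(\calN^2/n)$. Hence $|\Theta^+|\lesssim p^{(1-\delta)/2}\calN/n$.

For small $\delta_0$, the quantity \eqref{eq:mecke} is therefore at most $\sqrt p\,\calN$, and
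\[
\calR(0)-\calR(f)\le2\sqrt p\,\calN-\calN^2\le p .
\]

(b) Let $\M=\wh\B$ if $l\ne l'$, and let $\M$ be the traceless part of $\wh\B$ if $l=l'$. In both cases $\|\wh\B-\B_{ll'}\|_F\ge\|\M-\B^\circ_{ll'}\|_F$. The predictor $f(y,y';\eta)=\U^\top\M(\eta)\U'$ has degree at most $D$, and $\|f\|^2=\EE\|\M\|_F^2$. Take a root of two codes from sources $l$ and $l'$. The functional $\F$ sees only the bilinear term $s_1^\top\B^\circ_{ll'}s_2$ of $e^{\Xi_0}$, so
\[
\F\{Z_W\calL_0(e^{\Xi_0})\}=\langle\EE_W\M,\B^\circ_{ll'}\rangle .
\]
Lemma~\ref{lem:core} with $\chi_0=1$ gives $\EE\langle\M,\B^\circ_{ll'}\rangle\le C(\EE\|\M\|_F^2)^{1/2}$. Therefore
\[
\EE\|\M-\B^\circ_{ll'}\|_F^2\ge\|\B^\circ_{ll'}\|_F^2-C^2\ge\rho^2r(1-r/p)-C^2 ,
\]
which proves (b) when $r\to\infty$.

To cover every $r$, we improve the constant $C$ to $o(1)$. In \eqref{eq:stop}, the term $j=j'=0$ has $u=\EE e^{\Xi_0}$, whose bilinear part is zero, so $\F$ annihilates it. Step~3 of Lemma~\ref{lem:core} bounds the remaining terms by a constant times $\{\exp(D^Cp^{-\delta/2})-1\}\|f\|=o(\|f\|)$.
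\end{proof}

\end{document}
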